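# A Short Proof for Detecting Community Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan and Liang introduced a model of hierarchical communities and an algorithm that recovers every community in the model, up to the noise, in time $O(n^{\omega+1})$. We give a simpler proof of their theorem for the same algorithm and with the same constants. The main observation is that boundary members of a community are separated from the outside by the same argument as all other members. One short induction then rules out wrong merges at every level of the hierarchy.

**Keywords:** community detection, hierarchical structure, robust linkage.

## 1 Introduction

Communities in networks are often nested, with small tight groups combining into larger and looser ones. Balcan and Liang [2] modeled this by their $(\alpha,\beta,\nu)$-stable communities. Apart from a few bad points, such a community is covered by compact blobs. In each blob, a $\beta$ fraction of the members are close to the community as a whole, and the rest may lie on its boundary. The main theorem of [2] says that for $\beta\ge 5/6$ an agglomerative algorithm finds all these communities.

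The approach grew out of the robust clustering method of Balcan and Gupta [1]. Balcan, Liang and Gupta [3] later analyzed the same algorithm in a related clustering model with boundary points. The proof in [2] uses two inductions. The first treats blobs, with a case analysis of good and bad points in two auxiliary graphs. The second treats communities and proves separation and merging together. To keep a community apart from the outside, it decomposes the current clusters into blobs and shows that the boundary points are outvoted in a median test.

In this paper we show that separation needs no vote on the boundary points. Every good member of a community, on the boundary or not, has many points of the community among its *very nearest* neighbors, because its blob supplies them. A good outsider has few such points even among its *more distant* neighbors. Comparing these two scales gives one separation lemma for blobs and communities alike. It does not depend on $\beta$, on a decomposition into blobs, or on any merge having taken place. It also excludes merges along chains of bad points, which [2] discusses only for blobs. What remains is a count of pairs.

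We keep several ideas from [2]: good points on opposite sides should have no common neighbor (shown there for blobs), blobs are nested or disjoint because the algorithm finds them, a majority of well-connected pairs forces a merge, and the tests can be computed by matrix products. We prove all of these as needed. Besides matrix multiplication, the only outside result we use is that a median can be found in linear time [4].

Section 2 recalls the model, Section 3 states the algorithm and proves the theorem, and Section 4 concludes.

## 2 Hierarchical Community Model

Let $V$ be a set of $n$ points. Each point $x$ has a fixed ranking of $V$, and $N_t(x)$ is the set of the first $t$ points in it. The position of $x$ in its own ranking plays no role. Given $\alpha,\nu>0$, put
$$k=(\alpha+\nu)n,\qquad t_0=\lfloor 6k\rfloor+1 .$$
We assume $t_0\le n$, so that the algorithm below is defined. The following definitions are from [2].

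**Definition 1.** *A set $A\subseteq V$ is an $\alpha$-compact blob if $|N_{|A|}(x)\setminus A|\le\alpha n$ for all $x\in A$, and $|N_{|A|}(y)\cap A|\le\alpha n$ for all $y\notin A$.*

Given a set $B$ of *bad* points, we call the other points *good* and write $D^\circ=D\setminus B$ for the *good part* of a set $D$.

**Definition 2.** *A nonempty set $C\subseteq V$ is an $(\alpha,\beta,\nu)$-stable community if the following hold for some set $B$ of at most $\nu n$ bad points. Here $N^\circ(x)$ is the set of the first $|C^\circ|$ good points in the ranking of $x$.*

- *(i) Each $p\in C^\circ$ lies in an $\alpha$-compact blob $A_p\subseteq C$ with $|A_p|>6k$.*
- *(ii) In each $A_p$, at least a $\beta$ fraction of the points $x$ satisfy $|N^\circ(x)\setminus C^\circ|\le\alpha n$.*
- *(iii) Each good $y\notin C$ satisfies $|N^\circ(y)\cap C^\circ|\le\alpha n$.*

**Note 1.** We allow blobs to contain bad points. One can also read [2] as asking that $A_p\subseteq C^\circ$ be compact after $B$ is deleted from all rankings. The definitions enter our analysis only through Lemma 1 and the bounds on $|A_p|$ and $|B|$. The proof of that lemma is valid under both readings.

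## 3 Hierarchical Community Detection Algorithm

The algorithm of [2] maintains a partition of $V$, whose parts we call *clusters*. Its starting threshold $6k+1$ is rounded down here when it is not an integer.

**Algorithm 1** (Balcan and Liang [2]). Start with singleton clusters. For $t=t_0,t_0+1,\dots$, while there is more than one cluster, perform *round $t$*:

1. Form a graph $F_t$ on $V$ by joining all $x,y$ with $|N_t(x)\cap N_t(y)|\ge t-2k$. Let $N_F(x)$ be the neighborhood of $x$ in $F_t$.
2. Form a graph $H_t$ on the clusters. Join two singletons $\{x\},\{y\}$ if $|N_F(x)\cap N_F(y)|>k$. Join any other two clusters $U,W$ if
$$\operatorname*{median}_{x\in U,\;y\in W}S_t(x,y)>\frac{|U|+|W|}{4},\qquad\text{where } S_t(x,y)=|N_F(x)\cap N_F(y)\cap(U\cup W)| .$$
3. Merge each component of $H_t$ that covers at least $4k$ points into one cluster.

Output the hierarchy whose nodes are all the clusters that have occurred.

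The rule for $F_t$ joins each point to itself, so $x\in N_F(x)$; Note 2 treats the version without loops. The median of an even number of values may be either middle value or their average. Two sets are *$\nu$-close* if their symmetric difference has at most $\nu n$ points.

**Theorem 1** (Balcan and Liang [2]). *Every $(\alpha,\beta,\nu)$-stable community with $\beta\ge5/6$ is $\nu$-close to a node of the hierarchy output by Algorithm 1. The running time is $O(n^{\omega+1})$, where $O(n^\omega)$ is the time to multiply two $n\times n$ matrices.*

Fix such a community $C$, with its bad set $B$ and its blobs $A_p$. If $C\subseteq B$, any leaf contained in $C$ is $\nu$-close to $C$, so assume $C^\circ\neq\emptyset$. It suffices to find a node $U$ with $U^\circ=C^\circ$, since $U$ and $C$ then differ only within $B$. Lemma 3 provides this node, and Lemma 4 gives the running time. If the algorithm stops before round $n$, we regard the remaining rounds as doing nothing.

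A cluster that is not a singleton has at least $4k$ points, while $|B|\le k$. Hence
$$|U^\circ|\ge\tfrac34|U|\quad\text{for every cluster $U$ other than a bad singleton.}\tag{1}$$

We call $C$ and the blobs $A_p$ the *targets*. The *core* of a target $D$ is
$$K_D=\{x\in D^\circ:\ |N_{|D|}(x)\setminus D^\circ|\le k\}.$$
We first restate the definitions in terms of the neighborhoods that the algorithm sees.

**Lemma 1.** *Let $A$ be one of the blobs $A_p$, and let $D$ be a target.*

- *(a) $K_A=A^\circ$, and at least $4/5$ of the points of $A^\circ$ lie in $K_C$.*
- *(b) $|N_{t_0}(x)\cap D^\circ|>5k$ for every $x\in D^\circ$.*
- *(c) $|N_{|D|}(y)\cap D^\circ|\le k$ for every good $y\notin D$.*

*Proof.* (a) For $x\in A^\circ$, the set $N_{|A|}(x)\setminus A^\circ$ has at most $\alpha n$ good points and at most $\nu n$ bad points. So $K_A=A^\circ$.

Now let $x\in A^\circ$ satisfy the inequality in (ii). If all good points of $N_{|C|}(x)$ lie in $N^\circ(x)$, the same count gives $x\in K_C$. Otherwise $N_{|C|}(x)$ contains $N^\circ(x)$, hence at least $|C^\circ|-\alpha n\ge|C|-k$ points of $C^\circ$, and again $x\in K_C$. So at most $|A|/6$ points of $A^\circ$ lie outside $K_C$, whereas $|A^\circ|\ge|A|-k>5|A|/6$.

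(b) The point $x$ lies in some blob $A_p\subseteq D$, and $t_0\le|A_p|$. By (a), $N_{t_0}(x)$ contains at least $t_0-k>5k$ points of $A_p^\circ$.

(c) For a blob this follows from compactness. For $D=C$, the first $|C^\circ|$ neighbors of $y$ include at most $\alpha n$ points of $C^\circ$ by (iii), and $N_{|C|}(y)$ has at most $\nu n$ further points. □

Parts (b) and (c) are enough to prevent all wrong merges.

**Lemma 2 (Separation).** *Let $D$ be a target. Up to the end of round $|D|$, no cluster contains both a good point in $D$ and a good point outside $D$.*

*Proof.* This holds initially. Suppose it holds at the start of a round $t\le|D|$. For good points $x\in D$ and $y\notin D$, Lemma 1(b,c) gives $|N_t(x)\setminus N_t(y)|>5k-k=4k$. So $x$ and $y$ have no common neighbor $z$ in $F_t$, since that would give
$$|N_t(x)\setminus N_t(y)|\le|N_t(x)\setminus N_t(z)|+|N_t(z)\setminus N_t(y)|\le4k .$$
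Color a point of $V$ red if it has an $F_t$-neighbor in $D^\circ$, and blue otherwise. Then a good point in $D$ is red along with all its neighbors, and a good point outside $D$ is blue along with all its neighbors.

Let the *representatives* of a cluster be its good points, or its only point if it is a bad singleton. By the induction hypothesis they all have the same color, which we assign to the cluster.

If $U,W$ are adjacent in $H_t$, then some representatives $u\in U$, $w\in W$ have more than $k$ common neighbors in $F_t$. For two singletons this is the test itself. Otherwise, at least half of the pairs in $U\times W$ have $S_t>(|U|+|W|)/4>k$. By (1), at least $9/16$ of the pairs consist of representatives, so some pair has both properties.

Since $|B|\le k$, the points $u,w$ have a good common neighbor, and therefore the same color. Thus every component of $H_t$ has a single color, and the claim still holds after round $t$. □

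It remains to show that each target is assembled in time.

**Lemma 3 (Merging).** *For every target $D$, at the end of round $|D|$ some cluster has good part $D^\circ$.*

*Proof.* Let $t=|D|$ and $K=K_D$. Every blob $A_p$ has more than $5k$ good points, so $|K|>4k$ by Lemma 1(a). The set $K$ is a clique in $F_t$, because for $x,y\in K$,
$$|N_t(x)\cap N_t(y)|\ge2(t-k)-|D^\circ|\ge t-2k .$$
Consider the clusters that meet $D^\circ$ at the start of round $t$. By Lemma 2, their good parts lie in $D^\circ$. It suffices to show that for any two of them, $U$ and $W$,
$$\text{more than half of the pairs in $U\times W$ lie in $K\times K$.}\tag{2}$$
Indeed, (2) forces more than half of each of $U$ and $W$ to lie in $K$. The pairs in (2) thus have $S_t\ge|K\cap(U\cup W)|>(|U|+|W|)/2$, and they have at least $|K|>k$ common neighbors in all. So $U,W$ are adjacent in $H_t$ whichever test applies. As $|D^\circ|>4k$, all of $D^\circ$ ends up in one cluster, which by Lemma 2 has no other good point.

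*Blobs.* If $D$ is one of the $A_p$, then $K=D^\circ$, and (2) follows from (1) since $(3/4)^2>1/2$.

*The community.* Otherwise $D=C$ and every $A_p$ is smaller than $C$. By the case just proved, each $A_p^\circ$ is the good part of a node formed before round $t$. Nodes are nested or disjoint, so $U^\circ$ is the disjoint union of the maximal sets among the $A_p^\circ$ with $p\in U^\circ$. Hence $|U^\circ|>5k$, and by Lemma 1(a) at least $4/5$ of $U^\circ$ lies in $K$. The same holds for $W$. The fraction of pairs in $U\times W$ that contain a bad point is at most
$$\frac{|U\cap B|}{|U|}+\frac{|W\cap B|}{|W|}\le\frac{|B|}{5k}\le\frac15 .$$
So the fraction lying in $K\times K$ is at least $(4/5)^3=64/125>1/2$. □

**Lemma 4.** *Algorithm 1 stops within time $O(n^{\omega+1})$.*

*Proof.* If round $n$ is reached, then $F_n$ and $H_n$ are complete and everything is merged. So it suffices to perform one round in time $O(n^\omega)$.

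Let $I$ be the 0–1 matrix whose row $x$ indicates $N_t(x)$. Thresholding $II^{T}$ gives the adjacency matrix $F$ of $F_t$, and $F^2$ gives the counts for the singleton test. Obtain $M$ from $F$ by zeroing the entries between different clusters. For $x,y$ in different clusters,
$$S_t(x,y)=(MF)(x,y)+(MF)(y,x).$$
Each pair of points enters at most one median, so linear-time selection [4] finds all the medians in time $O(n^2)$. Finding and merging the components also takes time $O(n^2)$. □

This completes the proof of Theorem 1.

**Note 2.** For $k\ge1$ the theorem also holds if loops are omitted from $F_t$. For a given partition, this can only remove edges of $H_t$, so Lemma 2 is unaffected. In Lemma 3, each count of common neighbors drops by at most $2$. The singleton test still succeeds since $4k-2>k$. For the median test, put $m=|U|+|W|>4$. Strict majorities of $U$ and $W$ contain at least $m/2+1$ points together, so the pairs in (2) still have $S_t\ge m/2-1>m/4$. The same counts with $K=V$ cover round $n$.

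## 4 Conclusion

We have proved the theorem of Balcan and Liang with a single induction, leaving the algorithm and its constants unchanged. The proof also shows what each hypothesis does. Conditions (i) and (iii) keep the good points of a community $C$ apart from all other good points through round $|C|$, for any value of $\beta$. Condition (ii) with $\beta\ge5/6$ is needed only to join the pieces of the community in that last round.
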